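# Online Local Learning with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online local learning, a learner labels pairs drawn from $n$ items and competes with the best global assignment of $L$ labels. Christiano asked whether the statistically optimal regret is attainable in polynomial time. With full information the answer is no, assuming planted clique is hard. We settle the bandit version of this question for $L\ge n$, the regime of that hardness result. Against oblivious adversaries, we give a polynomial time algorithm with regret $\tilde O(L\sqrt{nT})$. This matches the information-theoretic lower bound up to logarithms, and improves on the best efficient bound known to us by a factor of $\sqrt n$, up to logarithms. Against adaptive adversaries the statistical rate is the same, but the planted clique conjecture rules out any improvement by a power of $L$ over learning each pair separately.

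## I. Introduction

Many systems act on two components at a time but are judged against a configuration of the whole. A scheduler may place two communicating tasks, for example, and be compared with the best placement of all tasks. Finding that placement is NP-hard. Can a learner still collect as much reward, without ever finding it?

Online local learning [2] formalizes this question. We study it with two features.

**Arbitrary interactions:** Any pair of items may appear, in any order, with rewards that change over time.

**Bandit feedback:** The learner sees only the reward of the two labels it chose.

### A. Why trees?

Kao *et al.* [1] learn assignments of tasks to devices with an algorithm called MABSTA. It keeps importance-weighted estimates on the nodes and edges of a task graph. On a tree, fixing a parent's label separates its children, so evidence can be gathered edge by edge and passed upward.

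We cut general graphs into stars, which have the same separation property. Exact exponential weights on the stars would give no better bound than independent learners on the edges. Instead, each edge examines a small random sample of label pairs, and sends a message to the center only when one of them does unexpectedly well. A star with $L$ edges then costs as little as a single edge, up to logarithms.

### B. Contributions

**Optimal regret in polynomial time:** Our algorithm, SNAP (Star-wise Nomination And Probing), has regret $\tilde O(\sqrt{nL(n+L)T})$ against oblivious adversaries. It is minimax optimal up to logarithms on every graph of maximum degree at most $L$.

**A computational barrier for adaptive adversaries:** We show that obliviousness is necessary, assuming planted clique is hard. For $n\le L^{1-\delta}$, the optimal rates up to logarithms are as follows.

| Adversary | Unlimited time | Polynomial time |
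|---|---|---|
| Oblivious | $L\sqrt{nT}$ | $L\sqrt{nT}$ (Corollary 1) |
| Adaptive | $L\sqrt{nT}$ | $nL\sqrt T$ (Theorem 2) |

We do not determine the best efficient rate for graphs whose average degree is much larger than $L$.

## II. Background on Local Learning and Bandit Problems

Hazan *et al.* [5] give efficient algorithms for online max-cut and related problems. Christiano [2] treats general label sets with regret $O(\sqrt{nL^3T})$, and raises the question of the gap to the inefficient bound $O(\sqrt{nT\log L})$ [3]. Awasthi *et al.* [4] obtain $O(\sqrt{nLT})$ and show that a smaller power of $L$ would break planted clique. All of these results assume full information.

The planted clique instances of [4] are oblivious and have $L\ge n$. They show each pair once, a horizon at which even an unbounded bandit learner has linear worst-case regret. Hence they do not decide the bandit question, and we know of no earlier work that does.

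Two standard bandit methods apply to both kinds of adversary. Exp4 [6], [18] has regret $O(L\sqrt{nT\log L})$ but uses $L^n$ experts. One optimal $L^2$-armed learner per pair [7] is efficient and has regret $O(nL\sqrt T)$.

Peng and Rubinstein [8] separate oblivious from adaptive adversaries under a memory constraint. Our separation concerns running time. Its proof combines the encoding of graphs by labels from [4] with an adversary that removes an arm's bonus after a quota of plays, a device used by Bacchiocchi *et al.* [9].

SNAP also uses several known tools. Its subroutine combines implicit exploration [10], expert-specific rates [11], [13] and fixed share [12]. Dyadic blocks appear in [14], sampling of arms in [15], and mixture updates with a logarithmic potential in [16]. The new step is to share sampled discoveries across edges while making misleading discoveries pay for themselves.

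## III. Problem Formulation

There are $n$ items and $L\ge2$ labels. In round $t$, the adversary shows two distinct items $i_t,j_t$ and fixes a hidden table $r_t:[L]^2\to[0,1]$. The learner chooses an *arm* $z_t\in[L]^2$ and observes $r_t(z_t)$. Its choices need not agree with any single labeling. The regret is

$$\max_{x\in[L]^n}\mathbb E\sum_{t=1}^T\big(r_t(x_{i_t},x_{j_t})-r_t(z_t)\big).$$

An *oblivious* adversary fixes all pairs and tables in advance. An *adaptive* adversary may use the learner's earlier choices.

The pairs that occur form the *query graph*, which the learner does not know. We write $m$ for its number of edges and $\mu$ for the size of its largest matching. Polynomial time means polynomial in $n$, $L$ and $T$.

A *star problem* has a center with $L$ labels and at most $L$ leaves, each with $D\ge2$ labels. Every round shows the center and one leaf, so an arm is a pair $(a,b)\in[L]\times[D]$. Our main application has $D=L$.

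## IV. SNAP Algorithm

Consider a star with at most $T$ rounds. Set

$$\Lambda=\lceil1200\ln(3LT)\rceil,\qquad \varepsilon=\Lambda^6\sqrt{LD/T},\qquad M=L\Lambda^4,\qquad K_0=D\Lambda^4,$$

and let $\theta_K=K\Lambda^5/\varepsilon$ and $\theta_0=\theta_{K_0}$. If $\varepsilon>1/80$, the guarantee below is trivial and the learner plays arbitrarily. Assume from now on that $\varepsilon\le1/80$.

**Blocks and lanes.** Each leaf numbers its own rounds $1,2,\dots$. A *block* is a set $\{u\ell,\dots,(u+1)\ell-1\}$ on this clock, where $u\ge1$ and $\ell$ is a power of two. Every interval of a leaf's rounds is a disjoint union of at most $\Lambda$ blocks.

A *lane* is a pair $(\ell,K)$ of a block length and a sample size such that

$$K\in\{K_0,2K_0,4K_0,\dots\},\qquad K\le T,\qquad \theta_K\le\ell\le\frac{\theta_K}{40\varepsilon}.$$

There are at most $\Lambda^2$ lanes. The probing rate of a lane is $\sigma=\Lambda^2\ell/\theta_K^2$, so $K\sigma\le1/(40\Lambda^3)$.

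**Trackers.** A *tracker* has experts $e$ with rates $\eta_e$ summing to at most $\varepsilon$. Its weights $w(e)$ start at $1$, and its distribution is $p(e)\propto\eta_ew(e)$. When called, it draws $e\sim p$, plays that expert's arm, and declares a failure with probability one minus the reward.

Let $F(e)$ indicate that it was called, drew $e$ and failed, and let $F=\sum_eF(e)$. After every round of its leaf, it updates

$$w(e)\leftarrow1+w(e)u(e),\qquad u(e)=1+\eta_e\Big(F-\frac{F(e)}{p(e)+\eta_e}-\varepsilon\Big).\tag{1}$$

Each leaf has two trackers.

- The *keeper* has $2K\Lambda$ experts per lane, each of rate $\varepsilon/(2K\Lambda^3)$. Their arms are called *incumbents*.
- The *harvester* has $K$ experts per lane, each of rate $\varepsilon/(2K\Lambda^2)$. Their arms are called *challengers*. One further expert, of rate $\varepsilon/2$, plays a draw from the keeper's distribution.

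Before a lane's first block, its experts play an arbitrary arm.

**Algorithm 1: SNAP on a star.** Let $q$ be uniform on $[L]$. In each round, do the following at the leaf shown.

1. For each lane $(\ell,K)$ in which a block of length $\ell$ begins, open a *trial*. Redraw the lane's incumbents and challengers independently from $\nu=q\times\mathrm{Unif}[D]$. Each challenger becomes *active*, with score $0$.
2. Draw a mode: keeper with probability $1/3$, harvester with probability $1/3$, each challenger position with its probability $\sigma$, and idle otherwise.
3. In the first two modes, call that tracker. If the mode is an active challenger, probe it by playing its arm. Otherwise play a draw from the keeper's distribution, without calling the keeper.
4. Update both trackers by (1). If a challenger was probed, add $r_t(z_t)/\sigma$ to its score. If the keeper was called, subtract $3r_t(z_t)$ from every score at this leaf. Deactivate any challenger whose score is below $-5\Lambda\theta_K$.
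5. Close the trials whose blocks end now, in a fixed order. If a trial has an active challenger with score at least $\theta_K$, it *nominates* the first such challenger $(a,b)$ and sets

$$q\leftarrow\Big(1-\frac1M\Big)q+\frac1{2M}\big(\mathbf 1_a+\mathrm{Unif}[L]\big).\tag{2}$$

Few arms can beat the keeper on a block, since otherwise an incumbent would be among them. So when the comparator beats the keeper, a challenger equal to it is likely to be nominated. This raises the weight of the correct center label at all leaves.

Wrong nominations dilute that weight. However, each one identifies an arm that really did beat the keeper, and the harvester collects enough of this surplus to cover the dilution.

**Theorem 1.** *On a star problem with an oblivious adversary, Algorithm 1 runs in polynomial time and has regret at most $170\Lambda^6\sqrt{LDT}$.*

The proof is in Appendix A. We have not optimized constants or logarithms.

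On a general graph, SNAP builds its stars online. When a new edge has no marked endpoint, it marks both endpoints. It assigns each new edge to a marked endpoint, which groups its edges in order of arrival into stars of at most $L$ leaves. Each star runs Algorithm 1 with $D=L$, restarting with horizons $1,2,4,\dots$.

**Corollary 1.** *Against an oblivious adversary, SNAP runs in polynomial time and has regret*

$$O\Big(\sqrt{(\mu L^2+mL)\,T}\;\log^6(3LT)\Big).$$

*For every query graph of maximum degree at most $L$ and every $T\ge\mu L^2$, the minimax regret is $\tilde\Theta(L\sqrt{\mu T})$, and SNAP attains it.*

**Proof:** The marked items are the endpoints of a matching, so there are at most $2\mu+m/L$ stars. Each star receives a sequence fixed in advance. By Theorem 1, a star with $T_s$ rounds contributes $O(\Lambda^6L\sqrt{T_s})$. Cauchy–Schwarz gives the upper bound. If all degrees are at most $L$, then $m\le2\mu L$.

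For the lower bound, there is a distribution over $A$-armed reward sequences of length $\tau$ on which every learner has expected regret at least $\frac1{20}\min\{\sqrt{A\tau},\tau\}$ [6]. Place independent copies on a largest matching, with $A=L^2$ and $\tau=\lfloor T/\mu\rfloor$. $\square$

For $n\le L$, the horizon needed to reach a fixed average regret thus falls from $O(n^2L^2)$ to the optimal $\tilde O(nL^2)$.

## V. Polynomial Time against Adaptive Adversaries

We use the following form of the planted clique conjecture.

**Conjecture PC.** Fix $\alpha\in(1/2,1)$. Draw $G(N,1/2)$, select each vertex independently with probability $N^{-\alpha}$, and join all selected vertices. Every randomized polynomial time test accepts this graph and $G(N,1/2)$ with probabilities that differ by $o(1)$.

**Theorem 2.** *Assume Conjecture PC and fix $\delta\in(0,1)$. Let $n\ge2$ and $T$ be polynomially bounded, efficiently computable functions of $L$. Put $k=\min\{n,\lfloor L^{1-\delta}\rfloor\}$ and suppose $T\ge nkL^2$. For every polynomial time learner and all large $L$, some adaptive adversary forces regret at least*

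$$\frac{L\sqrt{nkT}}{400}.$$

*Its sequence of pairs is fixed in advance, and its query graph has maximum degree less than $L$.*

The proof is in Appendix B. For $n\le L^{1-\delta}$, the bound matches independent learners on the pairs up to a constant. On the same sequence of pairs, regret $\tilde O(L\sqrt{nT})$ becomes possible if either the learner has unlimited time or the rewards are oblivious.

## VI. Applications to Other Bandit Problems

### A. Higher arity

Suppose each round shows $r$ items, for a fixed $r$. Assign each new tuple to a marked item as before, and treat the other labels in the tuple as one leaf with $D=L^{r-1}$. There are at most $r\mu+m/L$ stars, where $m$ counts distinct tuples and $\mu$ is the largest number of disjoint ones.

If every item lies in at most $L$ tuples, the oblivious regret is $\tilde O(\sqrt{\mu L^rT})$. Disjoint tuples give a matching lower bound for $T\ge\mu L^r$.

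### B. Contextual bandits with a shared choice

Suppose a policy chooses one of $L$ global settings, together with one of $D$ actions for each of $C$ contexts. Exp4 gives regret $\tilde O(\sqrt{LCDT})$. Grouping the contexts into stars gives $\tilde O(\sqrt{(L+C)DT})$ against oblivious adversaries.

This is optimal up to logarithms for $T\ge(L+C)D$. Indeed, the problem contains both an $LD$-armed bandit and $C$ independent $D$-armed bandits.

## VII. Conclusion

When labels are at least as numerous as items, bandit local learning has no computational gap against oblivious adversaries, up to logarithms. Under the planted clique conjecture, adaptivity restores a polynomial gap without changing the statistical rate. Whether $\tilde O(L\sqrt{nT})$ is efficiently attainable on much denser query graphs remains open.

## Appendix A: Proof of Theorem 1

Fix the adversary's sequence and a comparator, with center label $a^*$ and arm $z_j^*$ at leaf $j$. Let $j_t$ be the leaf shown in round $t$.

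Let $v_t$ and $h_t$ be the mean rewards of that leaf's keeper and harvester, conditional on everything before the mode is drawn. For an interval $J$ of one leaf's rounds, the *advantage* of an arm $z$ is

$$A_J(z)=\sum_{t\in J}(r_t(z)-v_t).$$

Let $N$ be the total number of nominations, and let $W=\ln L+2N/M$. Throughout, we use $\Lambda\ge1200$ and $T\ge6400LD\Lambda^{12}$.

### A. Proof of lemmas

**Lemma 1.** *Fix a tracker, an expert $e$ and an interval $J$. Let $g_t(e)$ be the expert's conditional mean reward, and let $\bar g_t=\sum_fp_t(f)g_t(f)$. With probability at least $1-2\exp(-\Lambda)$,*

$$\sum_{t\in J}(g_t(e)-\bar g_t)\le9\varepsilon|J|+9\Lambda/\eta_e.$$

**Proof:** Consider one round and condition on its past. Put $\lambda(f)=(1-g(f))/3$ and $\bar\lambda=\sum_fp(f)\lambda(f)$. Then $\mathbb EF(f)=p(f)\lambda(f)$ and $\mathbb EF=\bar\lambda$. With $Z=\sum_f\eta_fw(f)$,

$$\mathbb E\sum_fw(f)(u(f)-1)=Z\Big(\sum_f\frac{\lambda(f)p(f)\eta_f}{p(f)+\eta_f}-\varepsilon\Big)\le0.$$

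There are at most $T^2$ experts, so the expected total weight never exceeds $T^2(T+1)\le\exp(\Lambda)$. All factors $u$ are positive and all weights are at least $1$. Hence $\prod_{t\in J}u_t(e)$ is at most the weight of $e$ after $J$. By Markov's inequality, it exceeds $\exp(2\Lambda)$ with probability at most $\exp(-\Lambda)$.

Next, write $\eta=\eta_e$, $p=p(e)$ and $y=\eta(F-\varepsilon)$. If $F(e)=0$, then $u(e)=1+y$. If $F(e)=1$, then $y>0$ and $u(e)\ge(1+y)p/(p+\eta)$. In both cases,

$$\frac1{u(e)}\le1-y+2\eta^2+\frac{\eta F(e)}p.$$

Since $\eta\le\varepsilon$, we get $\mathbb E[1/u(e)]\le\exp(-\eta(\bar\lambda-\lambda(e)-3\varepsilon))$. Therefore

$$\prod_{t\in J}\frac{\exp\big(\eta(\bar\lambda_t-\lambda_t(e)-3\varepsilon)\big)}{u_t(e)}$$

has mean at most $1$, and exceeds $\exp(\Lambda)$ with probability at most $\exp(-\Lambda)$.

Outside these two events, $\sum_J(\bar\lambda_t-\lambda_t(e))\le3\varepsilon|J|+3\Lambda/\eta$. Multiplying by $3$ gives the claim. $\square$

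Consider a trial with block $I$, sample size $K$ and sampling law $\nu$. For a challenger position $c$, any arm $z$ and a played prefix $J$ of $I$, define

$$\hat A_J(c,z)=\sum_{t\in J}\Big(\frac{r_t(z)}\sigma\mathbf 1\{\text{mode }c\}-3r_t(z_t)\mathbf 1\{\text{keeper mode}\}\Big).$$

While position $c$ is active and holds $z$, this is its score. Call the trial *sound* if:

- **(S1)** $|\hat A_J(c,z)-A_J(z)|\le\theta_K/4$ for all $c$, $z$ and $J$;
- **(S2)** if $I$ is completed, then $\nu\{z:A_I(z)>\theta_K/2\}\le1/(2K)$.

Let $\mathcal E$ be the event that all trials are sound and the inequality of Lemma 1 holds for all trackers, experts and intervals.

**Lemma 2.** $\mathbb P(\mathcal E)\ge1-T^{-4}$.

**Proof:** Freedman's inequality [17] applies to a martingale starting at $0$ with increments bounded by $R$ and total conditional variance at most $V$. It bounds the probability that the martingale exceeds $y$ in absolute value by $2\exp(-y^2/(2V+2Ry/3))$.

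For $\hat A_J(c,z)-A_J(z)$, take $R=4/\sigma$, $V=4\ell/\sigma$ and $y=\theta_K/4$. Since $\theta_K\le\ell$, the bound is at most $2\exp(-\Lambda^2/144)\le2\exp(-\Lambda)$.

For (S2), order the arms by decreasing total reward on $I$. This order is fixed in advance because the adversary is oblivious. Let $Y$ be its shortest prefix with $\nu(Y)\ge1/(2K)$. The $2K\Lambda$ incumbents all miss $Y$ with probability at most $\exp(-\Lambda)$.

When the inequalities of Lemma 1 hold, every incumbent has

$$A_I\le9\varepsilon\ell+18K\Lambda^4/\varepsilon\le\theta_K/2.$$

If one of them lies in $Y$, then every arm with $A_I>\theta_K/2$ precedes the last element of $Y$. This gives (S2).

There are at most $T^5$ instances of Lemma 1, at most $T^5$ inequalities in (S1), and at most $T^2$ trials. The total failure probability is at most $5T^5\exp(-\Lambda)\le T^{-4}$. $\square$

**Lemma 3.** *Let $\bar r_t$ be the learner's conditional mean reward. On $\mathcal E$,*

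$$\sum_t(\bar r_t-v_t)\ge\frac{N\theta_0}{6\Lambda^2}-9\varepsilon T-\frac{6L\Lambda}\varepsilon.$$

**Proof:** Writing $z_c$ for the arm of challenger $c$ at the current leaf, we have

$$\bar r_t-v_t=\frac{h_t-v_t}3+\sum_{c\text{ active}}\sigma_c\,(r_t(z_c)-v_t).\tag{3}$$

Before a challenger's last active round, its score is at least $-5\Lambda\theta_K$. By (S1), its advantage over its active rounds is at least $-5\Lambda\theta_K-\theta_K/4-1\ge-6\Lambda\theta_K$. So one trial contributes at least

$$-6K\sigma\Lambda\theta_K=-6\varepsilon\ell/\Lambda^2$$

through the last term of (3). A leaf with $T_j$ rounds opens $\lfloor T_j/\ell\rfloor$ trials in this lane. All probes together therefore contribute at least $-6\varepsilon T$.

Now take a lane with $N'\ge N/\Lambda^2$ nominations. By (S1), a nominated arm has advantage at least $3\theta_K/4$ on its block $I$. Applying Lemma 1 to that challenger gives

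$$\sum_{t\in I}(h_t-v_t)\ge\frac{3\theta_K}4-9\varepsilon|I|-\frac{18\theta_K}{\Lambda^2}.$$

These blocks are disjoint, and the remaining rounds form at most $N'+L$ intervals on the leaves' clocks. On each such interval $J$, apply Lemma 1 to the expert that follows the keeper. This gives $\sum_J(h_t-v_t)\ge-9\varepsilon|J|-18\Lambda/\varepsilon$. Summing,

$$\sum_t(h_t-v_t)\ge\frac{N'\theta_K}2-9\varepsilon T-\frac{18L\Lambda}\varepsilon.$$

Substitute this into (3) and use $\theta_K\ge\theta_0$. $\square$

Call a completed trial at leaf $j$ *favorable* if:

- **(F1)** $A_I(z_j^*)\ge2\theta_K$, and $A_J(z_j^*)\ge-4\Lambda\theta_K$ for every prefix $J$ of $I$;
- **(F2)** just before the trial is closed, $q(a^*)$ is at most three times its value at the opening.

Let $S$ be the sum of $\theta_K$ over all trials that are both favorable and sound.

**Lemma 4.** *On $\mathcal E$,*

$$\sum_t\big(r_t(z^*_{j_t})-v_t\big)\le160\varepsilon T+3\Lambda L\theta_0(W+1)+4\Lambda S.$$

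**Proof:** The quantity $\ln q(a^*)$ starts at $-\ln L$, never exceeds $0$, and falls by at most $2/M$ per nomination. So the running sum $U$ of its increases never exceeds $W$.

Remove the at most $W$ rounds in which $\lfloor U\rfloor$ changes. They contribute at most $W$ to the left side. Cutting every leaf's clock at those times leaves at most $L(W+1)$ intervals. Any trial contained in one of them satisfies (F2).

Fix one such interval $P$, at leaf $j$. Put $B_J=A_J(z_j^*)-160\varepsilon|J|$. Let $J^*$ maximize $B_J$ over subintervals of $P$, including the empty one, and call the maximum $B^*$. Every subinterval of $J^*$ has $B_J\ge-B^*$, because its complement in $J^*$ consists of at most two intervals.

Suppose $B^*\ge2\Lambda\theta_0$. Splitting $J^*$ into at most $\Lambda$ blocks gives a block $I$ with

$$A_I(z_j^*)\ge160\varepsilon|I|+B^*/\Lambda\ge2\theta_0.$$

Choose $K\in\{K_0,2K_0,\dots\}$ with $2\theta_K\le A_I(z_j^*)<4\theta_K$. Then

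$$K\le\theta_K\le|I|\le T,\qquad |I|\le\frac{\theta_K}{40\varepsilon},\qquad B^*\le4\Lambda\theta_K.$$

Thus $(|I|,K)$ is a lane, and its trial on $I$ is favorable.

Hence $A_P(z_j^*)-160\varepsilon|P|$ is at most $2\Lambda\theta_0$, or at most $4\Lambda\theta_K$ for some favorable trial inside $P$. On $\mathcal E$ that trial is sound. Summing over $P$ proves the lemma. $\square$

**Lemma 5.** $\mathbb ES\le24L\theta_0\,\mathbb EW$.

**Proof:** Update (2) preserves $q\ge1/(2L)$. Every nomination multiplies $q(a^*)$ by at least $1-1/M$. A nomination with center label $a^*$ contributes a further factor of at least $1+1/(2Mq(a^*))$, and $1/(2Mq(a^*))\le1$.

Let $\Gamma$ be the sum of $1/(4Mq(a^*))$ over the nominations with center label $a^*$, where $q$ is taken just before the update. Taking logarithms and using $q(a^*)\le1$ gives $\Gamma\le W$.

Generate each random choice of the algorithm from its own independent seed. Fix a completed trial at leaf $j$, and condition on all seeds except those that draw its challengers.

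Until this trial closes, its challengers affect only their own probes and the harvester. They cannot affect $q$, any keeper, or the scores in another trial, for three reasons:

- the mode probabilities are fixed;
- no other component reads the harvester's state or feedback;
- the adversary is oblivious.

The conditioning therefore determines $\nu$, all advantages on $I$, and $q$ just before closing. It also determines whether the trial is favorable and sound, since (S1) ranges over all arms. The challengers remain independent draws from $\nu$.

Suppose the trial is favorable and sound. By (F1) and (S1), a challenger equal to $z_j^*$ stays active and finishes with score at least $\theta_K$. A challenger with $A_I\le\theta_K/2$ cannot be nominated. So $z_j^*$ is nominated whenever one challenger equals it and all the others have $A_I\le\theta_K/2$. By (S2), this has probability at least

$$K\nu(z_j^*)\Big(1-\frac1{2K}\Big)^{K-1}\ge\frac{Kq_0}{2D},$$

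where $q_0$ is the value of $q(a^*)$ at the opening.

By (F2), that nomination adds at least $1/(12Mq_0)$ to $\Gamma$. The trial's conditional expected contribution to $\Gamma$ is therefore at least

$$\frac K{24MD}=\frac{\theta_K}{24L\theta_0}.$$

Take expectations and sum over trials. $\square$

### B. Proof of Theorem 1

Let $X=\sum_t(r_t(z^*_{j_t})-\bar r_t)$, so that the regret against the comparator is $\mathbb EX$. On $\mathcal E$, Lemmas 3 and 4 give

$$X\le169\varepsilon T+3\Lambda L\theta_0(W+1)+4\Lambda S-\frac{N\theta_0}{6\Lambda^2}+\frac{6L\Lambda}\varepsilon.$$

We always have $X\le T$, $N\le T^2$ and $\theta_0\le T$. So outside $\mathcal E$, this inequality fails by at most $T^4$. By Lemmas 2 and 5,

$$\mathbb EX\le169\varepsilon T+99\Lambda L\theta_0(1+\ln L)+\Big(\frac{198}{\Lambda^3}-\frac1{6\Lambda^2}\Big)\theta_0\,\mathbb EN+\frac{6L\Lambda}\varepsilon+1.$$

The coefficient of $\mathbb EN$ is negative because $\Lambda\ge1200$. The second term is at most $\Lambda^2L\theta_0=\varepsilon T/\Lambda$, and so is each of the last two terms. Hence $\mathbb EX\le170\varepsilon T$.

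Each tracker has $O(T\Lambda^3)$ experts, so the running time is polynomial. $\square$

## Appendix B: Proof of Theorem 2

Let the query graph consist of $\lfloor n/k\rfloor$ disjoint complete graphs on $k$ items. Then $nk/8\le m\le nk/2$. Show each edge $\tau=\lfloor T/m\rfloor\ge L^2$ times in a fixed order, and use constant tables in any remaining rounds. Set

$$Q=\lceil8\tau/L^2\rceil\le9\tau/L^2,\qquad\beta=\frac1{8\sqrt Q}.$$

Give each edge $e$ a sign table $g_e\in\{\pm1\}^{L\times L}$. An arm is *live* on $e$ until it has been played there $Q$ times. In a round showing $e$, let $s_t(z)=g_e(z)$ if $z$ is live, and $s_t(z)=0$ otherwise. Rewards are fresh Bernoulli variables with means $(1+\beta s_t(z))/2$. Define

$$\Delta_e(z)=\frac1\tau\sum_{t\text{ showing }e}\big(s_t(z)-s_t(z_t)\big)\in[-2,2].$$

The regret against a labeling $x$ is $\frac{\beta\tau}2\sum_e\mathbb E\Delta_e(x_e)$, where $x_e$ is its arm on $e$.

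### A. Proof of lemmas

**Lemma 6.** *Let $z^*$ be a uniform arm, and let $g_e$ be uniform subject to $g_e(z^*)=1$. Suppose $(z^*,g_e)$ is independent of the other sign tables. Then every learner has $\mathbb E\Delta_e(z^*)\ge1/2-1/L$.*

**Proof:** First let $g_e$ be uniform and independent of $z^*$. Let $\pi_t(z)$ be the posterior mean of $g_e(z)$, given the learner's randomness, its earlier observations and the other tables.

The posterior is a product distribution. So $\pi_t(z)$ is a martingale that starts at $0$ and moves only when $z$ is played live on $e$. By Bayes' rule, each move is at most $\beta/(1-\beta)\le2\beta$.

Let $n_z$ count the live plays of $z$. For each $u<Q$, this martingale stopped at its $u$th live play has second moment at most $4\beta^2\mathbb En_z$. Summing over $u$ and $z$,

$$\mathbb E\sum_{t\text{ showing }e}\pi_t(z_t)^2\,\mathbf 1\{z_t\text{ live}\}\le4\beta^2Q\tau=\frac\tau{16}.$$

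By Cauchy–Schwarz, the learner's average of $s_t(z_t)$ on $e$ has expectation at most $1/4$. Moreover, at most $\tau/Q\le L^2/8$ arms cease to be live, so this happens to $z^*$ with probability at most $1/8$.

Now condition on $g_e(z^*)=1$, an event of probability $1/2$. Then $z^*$ stays live with probability at least $3/4$. The law of $g_e$ acquires density $1+\bar g$, where $\bar g$ is the mean of its entries. Since $\mathbb E|\bar g|\le1/L$, the learner's term becomes at most $1/4+1/L$. $\square$

### B. Proof of Theorem 2

Set

$$N=\lceil L^{2-\delta}\rceil,\qquad\alpha=\frac{1-\delta/4}{2-\delta}\in(1/2,1),$$

and define $\rho$ by $4\rho/(1+3\rho)=N^{-\alpha}$. Then $kL\le N$, $\rho L\to\infty$ and $\rho\sqrt{kL}\to0$.

For each component of the query graph, independently draw a planted clique graph on its $kL$ item–label pairs, with selection probability $\rho$. Set $g_{\{i,j\}}(a,b)=1$ exactly when $(i,a)$ and $(j,b)$ are adjacent. Let $x_i$ be a uniformly random selected label of item $i$, or an arbitrary label if there is none.

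Pick a uniformly random query edge $e=\{i,j\}$, and put $u=(i,x_i)$ and $v=(j,x_j)$. We change the joint law of $u$, $v$ and their component's graph in three steps, leaving the other components unchanged. Each step changes $\mathbb E\Delta_e(x_e)$ by $o(1)$.

*Step 1.* Choose $x_i$ and $x_j$ uniformly, force $u$ and $v$ into the clique, and select the other vertices independently as before.

On the support of this new law, the old law has relative density $(\rho L)^2/(c_ic_j)$, where $c_i$ and $c_j$ count the selected labels of $i$ and $j$. Under the new law, each count is distributed as $1+\mathrm{Bin}(L-1,\rho)$. The density therefore tends to $1$ in probability, and the total variation distance is $o(1)$.

*Step 2.* Each other vertex is now independently adjacent to both $u$ and $v$ with probability $(1+3\rho)/4$. Its other three adjacency patterns are equally likely. Given these patterns, the common neighbors of $u$ and $v$ induce a planted clique graph with selection probability $N^{-\alpha}$. The pair $uv$ is an edge, and all remaining pairs are independent fair coins.

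Make the four patterns equally likely, keeping this conditional law. The relative entropy is $O(kL\rho^2)$, so Pinsker's inequality gives total variation distance $o(1)$.

*Step 3.* Replace the graph on the common neighbors by a uniformly random graph. To bound the effect, consider the following test on an $N$-vertex input graph.

1. Sample $e$, $u$, $v$, the patterns and the other components.
2. Copy the subgraph induced by the first input vertices onto the common neighbors.
3. Add $uv$, and fill the remaining pairs with fair coins.
4. Simulate the learner, and accept with probability $(2+\Delta_e(x_e))/4$.

The test knows $x_e$ and all sign tables, so it runs in polynomial time. A planted input produces the law before this step, and a uniform input produces the law after it. By Conjecture PC, the two expectations differ by $o(1)$.

After Step 3, the component's graph is uniform subject only to $uv$ being an edge, so Lemma 6 applies. Under the original law, we conclude that $\mathbb E\Delta_e(x_e)\ge1/2-o(1)$.

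Using $\beta\tau\ge L\sqrt\tau/24$, $\tau\ge T/(2m)$ and $m\ge nk/8$, the expected regret against $x$ is at least

$$(1-o(1))\frac{\beta\tau m}4\ge(1-o(1))\frac{L\sqrt{nkT}}{384}.$$

The sign tables and $x$ are drawn before play begins. Some fixed choice of them therefore attains this bound. $\square$
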